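# Iteration bounds for a duality method in concave vector maximization with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Luc, Phong and Volle approximates the outcome set of a concave maximization problem by cutting, at each iteration, all infeasible vertices of a polytope of weights. We study how the number of iterations depends on the number $m$ of objectives. Let the objectives be positive with maximum one, and let the cutting tolerance be zero. After $k$ iterations the additive error is at most $\sqrt{\ln m/(2k)}$. For $2\le k\le m^{1/12}$ this is sharp up to a factor $O(\ln m)$, and a small fixed additive accuracy takes $\Theta(\ln m)$ iterations in the worst case. The ratio tested by the stopping rule behaves differently. For a fixed integer $d\ge1$ and fixed $\delta>0$ it is at most $d+\delta$ after $O(m^{1/d})$ iterations, but on some linear problems it stays above a constant greater than one for $\Omega(m/\ln^2m)$ iterations. All bounds count iterations, not scalar subproblems.

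**Keywords** Multiobjective problem · Polar set · Iteration complexity · Martingale

**AMS Subject Classification** 90C29 · 52A27

## 1 Introduction

Let $X$ be a nonempty compact convex set, and let $f_1,\dots,f_m$, $m\ge2$, be positive, continuous and concave functions on $X$. We consider the problem

$$\text{WMax } f(x)=(f_1(x),\dots,f_m(x)),\qquad \text{s.t. } x\in X. \tag{VP}$$

Luc, Phong and Volle [12] solve (VP) with a decreasing sequence of polytopes of weights. The first polytope is a box. Each iteration solves a weighted sum problem at every vertex and adds all the resulting cuts at once. They prove convergence and point out that the number of iterations is hard to bound [12, Sect. 5.3]. Since the subproblems of one iteration are independent, this number is the parallel depth of the method. We ask how it grows with $m$.

The rates that we know for related methods treat $m$ as fixed. For two objectives the method is a chord algorithm, studied in [5, 14]. In general the theory of adaptive polyhedral approximation [11] gives, under suitable hypotheses, an error $O(k^{-2/(m-1)})$ after $k$ steps. This theory is applied to vector optimization in [3, 10]. Alshahrani [2] obtains the same rate when a batch of cuts is added at each step. Multiplicative approximations are computed in polynomial time for fixed $m$ in [7]. At a fixed accuracy, all these estimates are exponential in $m$.

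We show that for the method of [12] the dependence is much milder, and that it changes with the way the error is measured. Normalize each objective to have maximum one, and take the cutting tolerance to be zero.

* The *additive error* after $k$ iterations is at most $\sqrt{\ln m/(2k)}$ (Theorem 3.1). For large $m$ and $2\le k\le m^{1/12}$, its worst-case value is at least a constant times both $\min\{1,\ln m/k\}$ and $1/\sqrt{k\ln k}$ (Theorem 5.2). Thus neither the logarithmic dependence on $m$ nor the exponent of $k$ can be improved.
* The *ratio*, which is the quantity in the stopping rule of [12], is at most $d+\delta$ after $O_{d,\delta}(m^{1/d})$ iterations (Corollary 3.4). It can stay above $1+c$, with $c>0$ absolute, for $\Omega(m/\ln^2m)$ iterations (Theorem 5.3).

So a small fixed additive accuracy needs logarithmically many iterations, whereas the same relative accuracy can need almost linearly many. A ratio of $2+\delta$ is always reached in $O_\delta(\sqrt m)$ iterations. The upper bounds extend to small positive tolerances. The lower bounds hold for every choice of optimal solutions in the subproblems.

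The main idea is to read a run backwards. A vertex of one polytope of weights is an average of vertices of the preceding one, so the run defines a martingale. This resembles the splitting of beliefs in repeated games [4]. A large error forces the martingale to move, and its total movement is limited.

Section 2 recalls the method and Section 3 proves the upper bounds. Section 4 shows how to make the method follow a prescribed sequence of polytopes. Section 5 uses this to obtain the lower bounds.

## 2 Polar sets and approximation errors

We write $e^i$ for the unit vectors, $\mathbf 1_I$ for the indicator of $I$, $\Lambda$ for the standard simplex and $s_M$ for the support function of $M$. For $M\subseteq\mathbb R^n_+$ put
$$M^\diamond=(M-\mathbb R^n_+)\cap\mathbb R^n_+,\qquad \operatorname{cor}M=(\operatorname{co}M)^\diamond .$$
A *corner* is a compact convex set $B=B^\diamond\subseteq[0,1]^n$ that contains all $e^i$. The set $B^*=\{\xi\ge0: s_B(\xi)\le1\}$ is again a corner. If $B$ is polyhedral, $V(B)$ denotes the set of nonzero vertices of $B^*$. On this set $s_B=1$.

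A *restriction* of a vector is obtained by setting some of its coordinates to zero. We use two standard facts on anti-blocking polyhedra [6].

* If $B=\{y\ge0:\langle w,y\rangle\le1\ \forall w\in W\}$ with $W\subseteq\mathbb R^n_+$ finite, then $B^*=\operatorname{cor}W$. Hence every vertex of $B^*$ is a restriction of an element of $W$.
* The set $V(B\times Z)$ is the union of $V(B)\times\{0\}$ and $\{0\}\times V(Z)$.

**Lemma 2.1** *Let $B$ be a polyhedral corner and $0\ne\zeta\ge0$. Then $\zeta$ is a convex combination $\sum\mu_i\zeta_i$ of positive multiples of elements of $V(B)$, with $\|\zeta_i\|_1=\|\zeta\|_1$ and $s_B(\zeta)=\sum\mu_is_B(\zeta_i)$.*

*Proof* Write $\zeta/s_B(\zeta)=\sum t_iv_i$ as a convex combination of vertices of $B^*$ with all $t_i>0$. Convexity forces $s_B(v_i)=1$. Take $\zeta_i=\|\zeta\|_1v_i/\|v_i\|_1$ and $\mu_i=t_is_B(\zeta)\|v_i\|_1/\|\zeta\|_1$. □

The method is invariant under scaling of the objectives, so we assume $\max_Xf_i=1$. Then $A=[f(X)]^\diamond$ is a corner. Fix a tolerance $\varepsilon\ge0$ and start from $B_1=\operatorname{co}\{0,e^1,\dots,e^m\}$. Put $S_k=B_k^*$ and $V_k=V(B_k)$, so that $S_1=[0,1]^m$.

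Iteration $k$ finds, for each $v\in V_k$, a maximizer $x_v$ of $\langle v,f(\cdot)\rangle$ on $X$. The vertex $v$ is *cut* if $s_A(v)>1+\varepsilon$, and
$$B_{k+1}=\operatorname{cor}\big(B_k\cup\{f(x_v): v\text{ is cut}\}\big).$$
The $S_k$ are the polytopes of [12]. If no vertex is cut, the method stops, and we continue the sequence as a constant. A *run* is any sequence obtained in this way.

The additive error and the ratio are
$$\alpha_k=\max_{\lambda\in\Lambda}\big(s_A(\lambda)-s_{B_k}(\lambda)\big),\qquad \rho_k=\max_{\lambda\in\Lambda}\frac{s_A(\lambda)}{s_{B_k}(\lambda)} .$$
Both are nonincreasing in $k$. Let $X_k$ be the convex hull of the $m$ individual maximizers and of the solutions found before iteration $k$. By separation and concavity, every $x\in X$ admits $x',x''\in X_k$ with
$$f(x')\ge f(x)-\alpha_k\mathbf 1,\qquad f(x'')\ge f(x)/\rho_k .$$
Lemma 2.1 gives
$$\alpha_k=\max_{v\in V_k}\frac{s_A(v)-1}{\|v\|_1},\qquad \rho_k=\max_{v\in V_k}s_A(v). \tag{2.1}$$
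In particular the method stops exactly when $\rho_k\le1+\varepsilon$.

## 3 Convergence

We use the following inequality of Neyman [13, Theorem 1]. If $p_0,\dots,p_k$ is a martingale in $\Lambda\subseteq\mathbb R^m$ and $p_0$ is constant, then
$$\mathbb E\sum_{t=1}^k\|p_t-p_{t-1}\|_1\le\sqrt{2k\ln m}. \tag{3.1}$$

**Theorem 3.1** *Every run with tolerance $\varepsilon\ge0$ satisfies*
$$\alpha_{k+1}\le\varepsilon+\sqrt{\frac{\ln m}{2k}}\qquad(k\ge1).$$

*Proof* Put $d_j=s_A-s_{B_j}$, and let $\lambda_{k+1}$ maximize $d_{k+1}$ on $\Lambda$. For $j=k,\dots,1$, apply Lemma 2.1 to $B_j$ and $\lambda_{j+1}$, and let $\lambda_j$ equal $\zeta_i$ with probability $\mu_i$. Then $\lambda_{k+1},\dots,\lambda_1$ is a martingale in $\Lambda$.

Jensen's inequality gives $\mathbb Es_A(\lambda_j)\ge\mathbb Es_A(\lambda_{j+1})$, while $\mathbb Es_{B_j}(\lambda_j)=\mathbb Es_{B_j}(\lambda_{j+1})$. Hence
$$\mathbb Ed_j(\lambda_j)\ge\mathbb Ed_j(\lambda_{j+1})\ge\mathbb Ed_{j+1}(\lambda_{j+1}),$$
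and all these numbers are at least $\alpha_{k+1}$.

Now $\lambda_j=v/\|v\|_1$ for some $v\in V_j$, and $\|v\|_1\ge s_{B_j}(v)=1$. If $v$ is cut, then $d_{j+1}(\lambda_j)=0$. Otherwise $d_{j+1}(\lambda_j)\le\varepsilon$. Therefore
$$\begin{aligned}\alpha_{k+1}-\varepsilon&\le\mathbb E\big[d_{j+1}(\lambda_{j+1})-d_{j+1}(\lambda_j)\big]\\&\le\mathbb E\big[s_{B_{j+1}}(\lambda_j)-s_{B_{j+1}}(\lambda_{j+1})\big]\le\tfrac12\mathbb E\|\lambda_j-\lambda_{j+1}\|_1 .\end{aligned}$$
The last step uses $B_{j+1}\subseteq[0,1]^m$ and the fact that the coordinates of $\lambda_j-\lambda_{j+1}$ sum to zero. Average over $j$ and apply (3.1). □

**Corollary 3.2** *Let $\alpha>0$. With tolerance at most $\alpha/2$, the additive error is at most $\alpha$ after $\lceil2\alpha^{-2}\ln m\rceil$ iterations.*

By (2.1), the condition $\alpha_k\le\alpha$ can be tested from the values that the method already computes.

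For the ratio we use a martingale that is not normalized. Its coordinates seldom jump upwards, and a cut controls all the coordinates that do not jump.

**Theorem 3.3** *Let $0<\eta\le1$, and let $d,L$ be positive integers. Every run with tolerance $\varepsilon\le2\eta$ satisfies*
$$\rho_{dL+1}\le d(1+2\eta)+m\Big(\frac3{\eta^2L}\Big)^d .$$

*Proof* Put $\gamma=3/(\eta^2L)$. We prove by induction on $j$ that
$$s_A(\xi)\le j(1+2\eta)+\gamma^j|\operatorname{supp}\xi|\qquad\text{for all }\xi\in S_{jL+1}. \tag{3.2}$$
For $j=0$ this holds because $A$ and $S_1$ lie in the unit cube.

Assume (3.2), and let $\xi\in S_{(j+1)L+1}$. Set $w_{(j+1)L+1}=\xi$. For $t=(j+1)L,\dots,jL+1$, let $w_t$ be a random vertex of $S_t$ with conditional mean $w_{t+1}$. This is possible since $S_{t+1}\subseteq S_t$. All the $w_t$ are supported in $\operatorname{supp}\xi$.

For $i\in\operatorname{supp}\xi$, let $R_{t,i}=(\xi_i+w_{t,i})/(\xi_i+w_{t+1,i})$. This variable has conditional mean one, and $\prod_tR_{t,i}\ge1/2$. Hence
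$$\sum_t\mathbb E\,(R_{t,i}-1-\ln R_{t,i})\le\ln2 .$$
The summands are nonnegative. When $R_{t,i}>1+\eta$, the expression under the expectation is at least $\eta-\ln(1+\eta)\ge(1-\ln2)\eta^2$. Put $U_t=\{i:R_{t,i}>1+\eta\}$. Since $\ln2/(1-\ln2)<3$, there is a $t$ with
$$\mathbb E|U_t|\le\gamma|\operatorname{supp}\xi| .$$

Let $w'$ be the restriction of $w_t$ to $U_t$. Then $w'\in S_{jL+1}$ and
$$w_t\le(1+\eta)w_{t+1}+\eta\xi+w' .$$
Suppose that $w_t$ is cut, and put $y=f(x_{w_t})$. Both $w_{t+1}$ and $\xi$ belong to $S_{t+1}$, so their products with $y$ are at most one. Therefore
$$s_A(w_t)=\langle w_t,y\rangle\le1+2\eta+s_A(w').$$
If $w_t$ is not cut, the same bound follows from $s_A(w_t)\le1+\varepsilon$. Apply (3.2) to $w'$, take expectations and use $s_A(\xi)\le\mathbb Es_A(w_t)$. This gives (3.2) for $j+1$. □

Choosing $\eta=\delta/(4d)$ and $L=\lceil3\eta^{-2}(2m/\delta)^{1/d}\rceil$, we obtain the following.

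**Corollary 3.4** *Let $d\ge1$ be an integer and $0<\delta\le1$. With tolerance at most $\delta/(2d)$, the ratio is at most $d+\delta$ after $O(d^3\delta^{-2-1/d}m^{1/d})$ iterations.*

## 4 Chains and their realization

The vertices created by many simultaneous cuts are hard to describe. We therefore first allow arbitrary feasible points to be added at each iteration. We then show that, with some extra objectives, the method adds these points by itself.

Fix $K\ge2$. A *chain* is a sequence of polyhedral corners $C_2\subseteq\dots\subseteq C_{K+1}$ such that
$$s_{C_{k+1}}(v)=s_{C_{K+1}}(v)\qquad\text{for all }v\in V(C_k) \tag{4.1}$$
when $2\le k\le K$, and such that $s_{C_2}=s_{C_{K+1}}$ on the zero-one vectors with at most two ones. A product of chains is a chain.

The chain is *complete* if $s_{C_2}=s_{C_{K+1}}$ on all zero-one vectors. This is (4.1) for $k=1$, with $C_1=\operatorname{co}\{0,e^1,\dots,e^n\}$.

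A complete chain is *generated* by finite sets $F_2,\dots,F_{K+1}$ if, for $1\le k\le K$:

* $C_{k+1}=\operatorname{cor}(C_k\cup F_{k+1})$;
* every $y\in F_{k+1}$ admits $v\in V(C_k)$ with $\langle v,y\rangle=s_{C_{K+1}}(v)>1$.

Many points may share the same $v$. The first lemma uses extra coordinates to separate them.

**Lemma 4.1** *Let $(C_k)$ be a complete chain in $\mathbb R^n$ generated by sets $F_k$. Let $p\ge3$ satisfy $|F_k|\le\binom p{\lfloor p/2\rfloor}$ for all $k$, and let $\theta>0$. There is a polytope $X\subseteq\operatorname{int}\mathbb R^{n+p}_+$ such that, with $f$ the identity, every run with zero tolerance satisfies $B_{K+1}=A$ and*
$$|s_{B_k}(\xi,0)-s_{C_k}(\xi)|\le\theta\|\xi\|_1\qquad(\xi\ge0,\ 2\le k\le K+1).$$

*Proof* Assign to the points $y$ of each $F_k$ distinct zero-one vectors $c_y\in\mathbb R^p$ with $\lfloor p/2\rfloor$ ones. Let $\phi$ map the $n+p$ coordinates to the last $p$, and permute the latter cyclically. For a small $\omega>0$ put $\sigma_k=\omega^{2(K+2-k)}$, and define
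$$L_1=\{e^i+\sigma_1e^{\phi(i)}:i\le n+p\},\qquad L_k=\{((1-\sigma_k)y,\ \omega\sigma_kc_y):y\in F_k\}\quad(k\ge2).$$
Let $X_0=\operatorname{co}\bigcup_kL_k$. Let $\hat B_1$ be the initial simplex, and $\hat B_k=\operatorname{cor}(L_1\cup\dots\cup L_k)$ for $k\ge2$. Constants in $O(\cdot)$ do not depend on $\omega$. We claim that for small $\omega$ and $1\le k\le K$:

(a) no point of $L_j$ with $j\ge k+2$ maximizes any $w\in V(\hat B_k)$ over $X_0$;

(b) each point of $L_{k+1}$, and for $k=1$ also each point of $L_1$, is the unique maximizer over $X_0$ of some $w\in V(\hat B_k)$, with value greater than one.

Write the points of $\hat B_k^*$ as $(\xi,u)$. The constraints that involve only $u$ define a polytope $Q$. It is a perturbed cube, with a vertex within $O(\sigma_1)$ of every zero-one vector. For fixed $u\in Q$, the slice of $\hat B_k^*$ is given by the inequalities of $C_k^*$, with right-hand sides changed by $O(\sigma_k)$.

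There are finitely many bases, and an infeasible basic solution stays infeasible under a small change. So each vertex of the slice is within $O(\sigma_k)$ of a vertex of $C_k^*$. Conversely, the slice contains $(1-O(\sigma_k))C_k^*$, so each vertex of $C_k^*$ is approximated in this way.

Let $w=(\xi,u)\in V(\hat B_k)$. Then $\xi$ is a vertex of its slice, so $\xi=v+O(\sigma_k)$ for a vertex $v$ of $C_k^*$. Put $s=\max\{1,s_{C_{K+1}}(v)\}$. A point of $L_j$ with $j\ge k+2$ has value at most
$$(1-\sigma_j)(s+O(\sigma_k))+p\omega\sigma_j\le s-\sigma_j/2 .$$
If $s=1$, some point of $L_1\cup\dots\cup L_k$ has value at least one. If $s>1$, then by (4.1) some point of $L_{k+1}$ has value $s-O(\sigma_{k+1})$. This proves (a).

Let $y\in F_{k+1}$, with its associated $v\in V(C_k)$. Take a vertex $u=c_y+O(\sigma_1)$ of $Q$. Its slice is a face of $\hat B_k^*$, so there is a vertex $w=(\xi,u)$ with $\xi=v+O(\sigma_k)$. Compared with any other point of $L_{k+1}$, the lift of $y$ loses at most $O(\sigma_k)$ in the first $n$ coordinates and gains at least $\omega\sigma_{k+1}/2=\sigma_k/(2\omega)$ in the others. Its value tends to $s_{C_{K+1}}(v)>1$ as $\omega\to0$, whereas earlier layers have value at most $1+\sigma_1$. By (a), it is the unique maximizer. Finally, the $i$th point of $L_1$ is the unique maximizer of $e^i+e^{\phi(i)}$, with value $1+\sigma_1$. This proves (b).

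Take $X=(X_0+\omega\mathbf 1)/(1+\omega)$, and let $B_k'=[(\hat B_k+\omega\mathbf 1)/(1+\omega)]^\diamond$. A weight has corresponding maximizers on $X$ and on $X_0$. A zero-one weight with value greater than one on $X_0$ also has value greater than one on $X$. So (a) and (b) give $B_2=B_2'$.

For $k\ge2$, the polytope $(B_k')^*$ is the image of $\hat B_k^*$ under the projective map
$$w\mapsto\frac{(1+\omega)w}{1+\omega\|w\|_1}.$$
This map preserves rays and vertices. A vertex has value greater than one on $X_0$ exactly when its image does on $X$. By (a), (b) and induction, $B_k=B_k'$ for $2\le k\le K+1$. The conclusion follows for small $\omega$. □

To turn a chain into a generated one, we attach a small factor for each iteration $j$. All maximal points of this factor become available exactly at iteration $j$. The polygon used below is of the kind that delays the chord algorithm in [5].

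**Lemma 4.2** *For $2\le j\le K$ there is a chain $(Z_k^j)$ in $\mathbb R^3$, whose members have $O(K)$ vertices, with the following property. For $k>j$ the set $Z^j_k$ is a fixed corner $Z^j$, and every maximal point $z$ of $Z^j$ admits $a\in V(Z^j_j)$ with $\langle a,z\rangle=s_{Z^j}(a)>1$.*

*Proof* Choose $1=u_0>u_1>\dots>u_j>u_{j+1}=0$. Put $h_0=h_1=1$, $g_k=h_k/u_k$ and
$$h_{k+1}=h_k-g_{k-1}(u_k-u_{k+1})\qquad(1\le k\le j).$$
The identity $h_{k+1}=g_ku_{k+1}+(g_k-g_{k-1})(u_k-u_{k+1})$ shows that $1=g_0<\dots<g_j$ and $h_{j+1}>0$. If $u_1,\dots,u_j$ tend to $1/2$, then $h_j\to1$ and $h_{j+1}\to0$. We may therefore assume
$$h_{j+1}\le1-u_1,\qquad 1-u_j\le h_j. \tag{4.2}$$

Let $p_k=(1-u_k,h_k)$ and $D=\operatorname{cor}\{p_0,\dots,p_{j+1}\}$. Put $D_k=\operatorname{cor}\{p_0,\dots,p_{k-1},(1,0)\}$ for $k\le j$, and $D_k=D$ for $k>j$. For $k\le j$, the only edge of $D_k$ that does not support $D$ is the chord from $p_{k-1}$ to $(1,0)$. It is parallel to the edge $[p_k,p_{k+1}]$ of $D$, and $p_k\in D_{k+1}$. Hence $(D_k)$ is a complete chain.

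Define
$$Z^j_k=\{(z_1,t,z_3):(t,z_1)\in D_k,\ (z_3,t)\in D_k\}.$$
The two relevant coordinate projections of $Z^j_k$ are copies of $D_k$, and $V(Z_k^j)$ is the union of the two copies of $V(D_k)$. Also $(1,0,1)\in Z^j_2$. So $(Z_k^j)$ is a chain.

Let $(z_1,t,z_3)$ be maximal in $Z^j$. By (4.2) we have $(1,h_{j+1},1)\in Z^j$, so $t\ge h_{j+1}$. If $t\le h_j$, then $(z_3,t)$ lies on $[p_j,p_{j+1}]$. Otherwise $t\ge1-u_j$, and $(t,z_1)$ lies on that edge. In either case take for $a$ the normal of the chord in the corresponding copy of $D_j$. □

**Proposition 4.3** *Let $(A_k)$ be a complete chain in $\mathbb R^{n_1}$ with $s_{A_{K+1}}(\mathbf 1)\le5/4$, and let $(Z_k)$ be a chain in $\mathbb R^{n_2}$. Suppose that all their members have at most $M$ vertices. Let $\theta>0$ and*
$$m\ge n_1+n_2+c_0(\ln M+K\ln K),$$
*where $c_0$ is an absolute constant. Then there is a linear problem (VP) with $m$ objectives on which every run with zero tolerance satisfies*
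$$\rho_K\ge\max_{\lambda\in\Lambda}\frac{s_{A_{K+1}}(\lambda)}{s_{A_K}(\lambda)}-\theta,\qquad \alpha_K\ge\frac18\max_{\lambda\in\Lambda}\big(s_{Z_{K+1}}(\lambda)-s_{Z_K}(\lambda)\big)-\theta .$$

Either chain may be taken to be the constant chain $[0,1]$.

*Proof* Put $\bar A_k=[0,1]\times A_k$ and $\bar Z_k=[0,1]\times Z_k\times\prod_{j=2}^KZ_k^j$, and let
$$C_k=\operatorname{cor}\big((\bar A_k\times\tfrac14\bar Z_k)\cup\{(0,\mathbf 1)\}\big).$$
For $\xi,\zeta\ge0$ we have
$$s_{C_k}(\xi,\zeta)=\max\{\|\zeta\|_1,\ s_{\bar A_k}(\xi)+\tfrac14s_{\bar Z_k}(\zeta)\}. \tag{4.3}$$

We first show that $(C_k)$ is a complete chain. Let $(\xi,\zeta)$ be a zero-one vector. If $\zeta$ has at least three ones, the first term of (4.3) dominates for every $k$, because $s_{\bar A_k}(\xi)\le9/4$. Otherwise the second term is independent of $k\ge2$.

Next let $(\xi,\zeta)\in V(C_k)$ with $k\ge2$, and write $\psi=1-\frac14s_{\bar Z_k}$. Then $\xi$ is a vertex of $\psi(\zeta)\bar A_k^*$. If $\zeta\ne0$, decompose it by Lemma 2.1 for $\bar Z_k$. The points $(\xi\,\psi(\zeta_i)/\psi(\zeta),\zeta_i)$ belong to $C_k^*$ and average to $(\xi,\zeta)$. So $\zeta$ is a multiple of an element of $V(\bar Z_k)$. Now (4.1) follows from (4.3) and the chain property of the factors.

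Let $F_k$ consist of the maximal vertices of $\bar A_k\times\frac14\bar Z_k$, together with $(0,\mathbf 1)$ when $k=2$. We check that these sets generate $(C_k)$. For $F_2$, the weight $(e^1,e^1)$ serves for all maximal vertices of the product, and the weight $(0,\mathbf 1)$ serves for $(0,\mathbf 1)$.

Let $y\in F_{k+1}$ with $k\ge2$. Its first coordinate is one, and its component in the factor $Z^k$ is maximal. Take $a$ from Lemma 4.2, padded with zeros, and put
$$\zeta=a/\|a\|_1,\qquad v=(\psi(\zeta)e^1,\zeta).$$
Then $\langle v,y\rangle=s_{C_{K+1}}(v)>1$.

To see that $v$ is a vertex of $C_k^*$, suppose that it is the midpoint of $(\xi^\pm,\zeta^\pm)\in C_k^*$. Both terms of (4.3) equal one at $v$, hence at both endpoints, and $s_{\bar Z_k}$ is affine on $[\zeta^-,\zeta^+]$. Since $a$ is a vertex of $\bar Z_k^*$, the vectors $\zeta^\pm$ are multiples of $a$, and so equal $\zeta$. The vectors $\xi^\pm$ are multiples of $e^1$, and so both equal $\psi(\zeta)e^1$.

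We have $|F_k|\le1+M^2O(K)^K$, so Lemma 4.1 applies with total dimension $m$. To obtain the two inequalities, evaluate (4.3) at a weight supported on the factor $A_k$, and at $\frac12(e^1,\lambda)$ with $\lambda$ supported on the factor $Z_k$. □

## 5 Worst-case problems

All our chains come from one lemma. Its vertex count is the volume argument that Bárány used for 0/1-polytopes, see [15].

**Lemma 5.1** *Let $Y\subseteq[0,1]^n$ be compact and contain the unit vectors. Let $W_2,\dots,W_{K+1}\subseteq[0,1]^n$ be finite sets, closed under restriction, whose elements are multiples of vectors in $\{0,\dots,H\}^n$, where $H\ge1$. Put*
$$G_k=\{y\ge0:\langle w,y\rangle\le1\ \forall w\in W_k\}.$$
*Assume that $G_2\subseteq\dots\subseteq G_{K+1}$ and that:*

(i) *for $2\le k\le K$, every vertex $w$ of $\operatorname{co}W_k$ with $s_Y(w)>1$ has a maximizer over $Y$ in $G_{k+1}$;*

(ii) *every zero-one vector with at most two ones has a maximizer over $Y$ in $G_2$.*

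*Then there is a chain $(C_k)$ with $Y\cap G_k\subseteq C_k\subseteq G_k$ and $s_{C_k}(\mathbf 1)\le s_Y(\mathbf 1)$, whose members have at most $n!(2H)^n$ vertices. It is complete if* (ii) *holds for all zero-one vectors.*

*Proof* Let $P=\{y\ge0:\langle v,y\rangle\le s_Y(v)\ \forall v\in\{0,\dots,H\}^n\}$ and $C_k=P\cap G_k$. Then $Y\subseteq P$, and $s_P=s_Y$ on $W_k$ and on zero-one vectors. Also $C_k^*=\operatorname{co}(P^*\cup W_k)$.

Let $v\in V(C_k)$. If $v\in P^*$, then $s_{C_k}(v)=s_P(v)=1$. Otherwise (i) applies to $v$ and gives $s_{C_{k+1}}(v)=s_P(v)$. This proves (4.1), and (ii) gives the condition on zero-one vectors.

At each vertex of $C_k$ choose $n$ independent active integer normals in $[-H,H]^n$. With the origin they span a simplex of volume at least $1/n!$ inside the normal cone. These simplices have disjoint interiors, which gives the count. □

### 5.1 The additive error

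**Theorem 5.2** *There is $c>0$ with the following property. For all sufficiently large $m$ and $2\le k\le m^{1/12}$, there is a linear problem (VP) with $m$ objectives on which every run with zero tolerance satisfies*
$$\alpha_{k+1}\ge c\max\Big\{\min\Big\{1,\frac{\ln m}k\Big\},\ \frac1{\sqrt{k\ln k}}\Big\}.$$

*Proof* Put $K=k+1$. We construct one chain for each term of the maximum and use it as $(Z_j)$ in Proposition 4.3.

*First construction.* This adapts the halving martingale attributed to Weiss in [13]. Let $\beta=\min\{1/2,\ln m/(8K)\}$. Put $n_2=4$, $n_{j+1}=\lceil n_j/(1-\beta)\rceil$ and $n=n_{K+1}$. Then $n\le(K+3)4^{\beta K}=O(\sqrt m)$. Take
$$Y=[0,1]^n,\qquad W_j=\Big\{\frac{\mathbf 1_U}{(1-\beta)n_j}:|U|\le n_j\Big\}.$$
A vector lies in $G_j$ when its $n_j$ largest entries have mean at most $1-\beta$, so the $G_j$ increase. If $|U|\le n_j$, then $\mathbf 1_U\in G_{j+1}$. If $|U|\le2$, then $\mathbf 1_U\in G_2$. Hence Lemma 5.1 applies.

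At $\lambda=\mathbf 1_U/n_K$ with $|U|=n_K$, we have $s_{C_{K+1}}(\lambda)=1$ and $s_{C_K}(\lambda)\le1-\beta$. Proposition 4.3 needs only $O(\sqrt m\ln m)$ objectives, and it gives $\alpha_K\ge\beta/9$. This also proves the theorem for bounded $K$, so we may now assume that $K$ is large.

*Second construction.* Put $a=\lceil3\sqrt{K\ln K}\rceil$ and $\nu=K^{-2}$. We need 4-wise independent uniform signs $r_1,\dots,r_K$ on a uniform probability space $\Omega$ of size $n$, with $K^7\le n\le64K^{11}$, such that
$$\mathbb E\,h_x^-\le\nu,\qquad\text{where } h_x=1+\frac1a\sum_ix_ir_i, \tag{5.1}$$
for all $x\in\{0,\pm1\}^K$. Here $h^+$ and $h^-$ are the positive and negative parts of $h$.

Start from a 4-wise independent multiset of at most $16K^4$ sign vectors, obtained from cubic polynomials over a field of characteristic two. Multiply it coordinatewise by each of $4K^7$ independent uniform sign vectors, and let $\Omega$ be the union of these copies as a multiset. For fixed $x$, the means of $h_x^-$ on the copies are independent and lie in $[0,K]$. Their expectation is at most $Ke^{-a^2/(2K)}\le K^{-3}$. By Hoeffding's inequality, (5.1) fails with probability at most $e^{-2K}$. Since $3^Ke^{-2K}<1$, a suitable $\Omega$ exists.

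We identify $\mathbb R^n$ with the functions on $\Omega$. For $2\le l\le K$ put $c_l=\frac12-\frac l{4K}$. Let $Y_l$ consist of the vectors $(1+u)/3$ with
$$0\le u\le2,\qquad\mathbb Eu=1,\qquad|\mathbb Eur_l|=c_l,\qquad\mathbb Eur_i=0\quad(i\ne l).$$
Let $Y$ be the union of the $Y_l$ and of the zero-one vectors with at most two ones. With $T=2+3\nu$, put
$$W_j=\Big\{\frac3{Tn}h_x^+\mathbf 1_I:\ I\subseteq\Omega,\ x_i=0\ (i<j),\ x_i=\pm1\ (i\ge j)\Big\}.$$
We may take $H=a+K$. The $G_j$ increase because $h\mapsto h^+$ is convex. All entries of these weights are at most $1/2$, so the zero-one vectors in $Y$ lie in $G_2$. This gives (ii).

Let $w\in W_j$, and put $t=\mathbb Eh_x^+\mathbf 1_{\Omega\setminus I}$. For $y\in Y_l$, (5.1) gives
$$T\langle w,y\rangle\le T-t+\begin{cases}c_l/a,&l\ge j,\\0,&l<j.\end{cases} \tag{5.2}$$
In particular $Y_l\subseteq G_{l+1}$.

Suppose that $s_Y(w)>1$. Then $t<1/(2a)$. By Chebyshev's inequality, $D=\Omega\setminus I$ has probability at most $2t+4K/a^2\le1/48$. We now find a member of $Y_j$ whose function $u$ vanishes on $D$, by the duality argument behind Kashin representations [9].

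Every $g$ in the span of $1,r_1,\dots,r_K$ satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. By Hölder's inequality, $(\mathbb Eg^2)^{1/2}\le\sqrt3\,\mathbb E|g|$. Cauchy–Schwarz then gives $\mathbb E|g|\mathbf 1_D\le\frac14\mathbb E|g|$. For $u_0=1+c_jx_jr_j$ it follows that
$$|\mathbb Eu_0g\mathbf 1_D|\le\tfrac32\mathbb E|g|\mathbf 1_D\le\tfrac12\mathbb E|g|\mathbf 1_I .$$
By the Hahn–Banach theorem there is $u_1$, supported on $I$, with $|u_1|\le1/2$ and $\mathbb Eu_1g=\mathbb Eu_0g\mathbf 1_D$ for all such $g$. The function $u=u_0\mathbf 1_I+u_1$ defines a point $y\in Y_j$, and
$$T\langle w,y\rangle\ge2-t+c_j/a. \tag{5.3}$$

For $l>j$ we have $(c_j-c_l)/a\ge1/(4Ka)>3\nu$. So (5.2) and (5.3) show that $s_Y(w)$ is attained in $Y_j\subseteq G_{j+1}$. This proves (i).

At $\lambda=(1+r_K/a)/n$ we have $s_{C_K}(\lambda)\le T/3$ and $s_{C_{K+1}}(\lambda)\ge(2+1/(4a))/3$. The difference is at least $1/(24a)$. Proposition 4.3 needs $O(K^{11}\ln K)\le m$ objectives, and it gives the second bound. □

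### 5.2 The ratio

**Theorem 5.3** *There is $c>0$ with the following property. For all sufficiently large $m$, there is a linear problem (VP) with $m$ objectives on which every run with zero tolerance satisfies*
$$\rho_k\ge1+c\qquad\text{for all }k\le cm/\ln^2m .$$

The weights will be almost constant vectors, raised slightly on some small sets called cells. At iteration $k$ every infeasible vertex is raised on a cell of type $k$. It can then be cut in a way that spares all weights of later stages.

*Proof* Let $n$ be large, and let $r$ be the least multiple of 16 with $2^r\ge4n^2$. Put
$$\beta=2^{-40},\qquad Q=\lfloor2^{-32}n/r\rfloor,\qquad K=\lfloor\beta n/(4r)\rfloor .$$

*Cells.* For each *type* $2,\dots,K$ choose $Q$ subsets of $\{1,\dots,n\}$, called cells, each of size at most $r$, so that
$$\text{any }a\le Q\text{ cells cover at least }15ra/16\text{ points}. \tag{5.4}$$
This is a lossless expander [8]. To obtain it, draw $r$ independent uniform points for each cell. For $a$ given cells, the probability of at least $ra/16$ repetitions is at most $2^{ra}(ra/n)^{ra/16}\le2^{-ra}$. The union bound gives a failure probability of at most $\sum_{a\ge1}(n^22^{-r})^a<1$. By (5.4), each cell has at least $15r/16$ points, and two cells share at most $r/8$ points.

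Call a set *closed* if it contains every cell that it meets in at least $r/8$ points. Let $\overline R$ be the smallest closed superset of $R$. Similar closures are used in proof complexity [1]. We claim that
$$16|R|<rQ\ \Longrightarrow\ \text{some cell of each type is not contained in }\overline R. \tag{5.5}$$
Indeed, form $\overline R$ by adding cells one at a time. Each adds at most $7r/8$ points. After $a\le Q$ additions, (5.4) gives $15ra/16\le|R|+7ra/8$, that is, $ra\le16|R|$. So the process ends before $Q$ additions, and $|\overline R|\le15|R|<15rQ/16$. Applying (5.4) to the cells of one type proves (5.5).

*Weights.* Consider a set $I$ and a sequence of cells $\Gamma_1,\dots,\Gamma_a$, possibly empty. Put $R_j=\overline{\Gamma_1\cup\dots\cup\Gamma_j}$ and $R_0=\emptyset$, and require $\Gamma_j\not\subseteq R_{j-1}$. The sets $E_j=\Gamma_j\setminus R_{j-1}$ are disjoint and have more than $3r/4$ points. Let $E$ be their union. Call $\Gamma_j$ *alive* if $|E_j\cap I|\ge r/2$.

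These data form a *configuration of stage $k$* if all the cells have type at least $k$ and at most one cell of each type is alive. Put $t=1-|I|/n$. Each cell that is not alive accounts for more than $r/4$ points outside $I$. Hence
$$|E|\le ra\le Kr+4tn\le(\beta/4+4t)n. \tag{5.6}$$
Let $W_k$, $2\le k\le K+1$, consist of the vectors
$$w=\tfrac89\big(\mathbf 1_I+\tfrac18\mathbf 1_{I\cap E}\big)$$
given by configurations of stage $k$. These sets decrease with $k$ and are closed under restriction. We may take $H=9$.

With $T=1+35\beta/32$, let $Y$ consist of the unit vectors and the points
$$y_U=\frac9{8T}\Big(\frac{\mathbf 1}n+\frac{\beta\,\mathbf 1_U}{|U|}\Big),\qquad U\ne\emptyset .$$
For $\xi\ge0$,
$$s_Y(\xi)=\max\Big\{\|\xi\|_\infty,\ \frac9{8T}\Big(\frac{\|\xi\|_1}n+\beta\|\xi\|_\infty\Big)\Big\},$$
so $s_Y(\mathbf 1)\le9/8$. By (5.6), every $w\in W_k$ satisfies
$$T\langle w,y_U\rangle\le T-\frac t2+\frac\beta8\Big(\frac{|U\cap E|}{|U|}-\frac12\Big). \tag{5.7}$$

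*Condition* (ii). If $s_Y(\mathbf 1_U)\le1$, a unit vector is a maximizer. Otherwise $|U|\ge n/2$ and $y_U$ is a maximizer. In this case (5.6) gives $|U\cap E|/|U|\le\beta/2+8t$ for every configuration, so $y_U\in G_2$ by (5.7). Thus (ii) holds for all zero-one vectors.

*Condition* (i). Let $w$ be a vertex of $\operatorname{co}W_k$ with $s_Y(w)>1$. By (5.7) we have $t<\beta/8$. Suppose that its configuration has no alive cell of type $k$. By (5.6) and (5.5), we can append a cell of type $k$ and obtain a configuration of stage $k$ with the same $I$. We repeat this while the appended cell is not alive. By (5.6) the process ends, and it ends with an alive cell.

The resulting weight $w'$ satisfies $w'\ge w$, and $w'_i>w_i>0$ for some $i$. Since $\operatorname{co}W_k=\operatorname{cor}W_k$, the $i$th coordinate of $w$ can be moved in both directions within $\operatorname{co}W_k$. This is impossible at a vertex.

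So $w$ has an alive cell $\Gamma$ of type $k$. Choose $U\subseteq\Gamma$ with $|U|=r/2$ and $w=1$ on $U$. Then $y_U$ maximizes $w$ over $Y$.

To prove $y_U\in G_{k+1}$, take a configuration of stage $k+1$ and mark its data with primes. The cell $\Gamma$ is not in its sequence. If no $R_j'$ contains $\Gamma$, then $|\Gamma\cap E'|<r/8$. Otherwise let $j$ be the first index with $\Gamma\subseteq R_j'$. The later sets $E_i'$ miss $\Gamma$, so
$$|\Gamma\cap E'|\le|\Gamma\cap R'_{j-1}|+|\Gamma\cap\Gamma_j'|\le r/4 .$$
In both cases $|U\cap E'|\le|U|/2$, and (5.7) gives $y_U\in G_{k+1}$.

*Conclusion.* Lemma 5.1 yields a complete chain $(C_k)$. Take the configuration with $I=\{1,\dots,n\}$ and a single cell of type $K$, and choose $U$ in this cell as above. Its weight satisfies $s_{C_K}(w)\le1$ and
$$s_{C_{K+1}}(w)\ge\langle w,y_U\rangle\ge\frac{1+9\beta/8}T=1+\frac\beta{32T}.$$
Use this chain as $(A_k)$ in Proposition 4.3, which needs $O(n\ln n)$ objectives. Taking $n$ to be a small constant times $m/\ln m$ gives $K=\Omega(m/\ln^2m)$. Since $\rho_k$ is nonincreasing, the theorem follows. □

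### 5.3 Comments

1. Corollary 3.2 and Theorem 5.2 show that, at zero tolerance, every sufficiently small fixed additive accuracy takes $\Theta(\ln m)$ iterations in the worst case. Corollary 3.4 with $d=1$ and Theorem 5.3 place the corresponding number for the ratio between $\Omega(m/\ln^2m)$ and $O(m)$.

2. On the problem of Theorem 5.3, the ratio is still at least $1+c$ when the additive error has fallen to $O(m^{-1/2}\ln^{3/2}m)$. If additive accuracy is the aim, the first formula in (2.1) is therefore the better stopping test.

3. The bounds concern parallel depth only. The first iteration already solves $2^m-1$ scalar problems.

4. The lower bounds are proved for zero tolerance. Their feasible polytopes may have exponentially many vertices, and they involve very fine perturbations. We have not optimized the constants or the exponent $1/12$.

5. Two gaps remain. The upper and lower bounds for the additive error differ by a factor of up to $O(\ln m)$. We also do not know whether the exponent $1/d$ in Corollary 3.4 is sharp for $d\ge2$.
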